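\documentclass[authoryear,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{xspace}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\XNLP}{\textsf{XNLP}\xspace}
\newcommand{\NP}{\textsf{NP}\xspace}
\newcommand{\pNP}{\textsf{para-NP}\xspace}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\guess}{\operatorname{guess}}
\newcommand{\test}{\operatorname{test}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Scroll}{\mathsf{Scroll}}
\newcommand{\prob}{1|\operatorname{chains}(k),r_j,d_j,p_j\in\{p,q\}|*}

\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
  \let\@oddfoot\@empty\let\@evenfoot\@oddfoot}
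\makeatother

\begin{document}
\begin{frontmatter}

\title{A Direct Proof of XNLP-Hardness for Scheduling Chains\\
with Time Windows and Two Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dvo\v{r}\'ak, Nov\'ak, \v{S}\r{u}cha, Knop and Hanen proved that scheduling $k$ chains of jobs with release times and deadlines on one machine is strongly \XNLP-hard parameterized by $k$, even with two fixed distinct processing times and two window lengths. Their proof is the last link in a long sequence of reductions. We give a short proof that starts from the definition of \XNLP. Each register of a nondeterministic program is stored as the position of one chain modulo the number of register values, and a counting argument prevents the chains from drifting. The same construction gives the other two parts of their theorem: \NP-hardness for unbounded $k$ and, under the Exponential Time Hypothesis, the absence of an $f(k)|J|^{o(k)}$-time algorithm for $|J|$ jobs. All three statements remain true with prec-consistent time windows.
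\end{abstract}

\begin{keyword}
Scheduling \sep Chain precedences \sep Time windows \sep Parameterized Complexity \sep XNLP
\end{keyword}
\end{frontmatter}

\section{Introduction}

In Robotic Process Automation (RPA), a software robot serves several queues of work items. The items of one queue are handled in order, and each item has to be finished within an agreed time of its arrival. \citet{Dvorak26} model this by a single machine, with one precedence chain per queue and one time window per job. In the three-field notation of \citet{Graham79}, the problem with $k$ queues is $1|\operatorname{chains}(k),r_j,d_j|*$, where $*$ means that any feasible schedule will do.

A typical system has few queues, few processing times and few window lengths, so one may hope for a fixed-parameter algorithm. The main theorem of \citet{Dvorak26} is strong evidence that there is none: the problem is \XNLP-hard parameterized by $k$ already for two processing times and two window lengths. This paper gives a simpler proof of that theorem.

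\section{Related work}\label{sec:related}

\subsection*{Scheduling}
If all processing times are equal, single-machine scheduling with precedences and time windows takes polynomial time \citep{Simons78}. For arbitrary processing times and $k$ chains, dynamic programming takes time $|J|^{O(k)}$, where $J$ is the set of jobs \citep{Dvorak26}.

\subsection*{Parameterized complexity}
\citet{Dvorak26} prove hardness by a short reduction from \textsc{Binary Shuffle Product}, which asks whether a binary word is an interleaving of several given words. The difficulty lies in three imported results about that problem: \NP-hardness \citep{Warmuth84}, a reduction from \textsc{Dominating Set} \citep{Bevern16}, and \XNLP-hardness \citep{BM26}.

The last of these is the only earlier route to \XNLP-hardness that we know. It begins with cellular automata \citep{Elberfeld15} and passes through chained versions of satisfiability and \textsc{Multicolored Clique} to machines whose counters never decrease \citep{BGNS24}. \citet{BM26} then represent each counter by the offset of a word against the target word. An offset may grow at any moment, even in the middle of a check. They therefore repeat every check many times and find an undisturbed copy by the pigeonhole principle.

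\section{Contribution and outline}

We prove all parts of the hardness theorem of \citet{Dvorak26} (Theorem~\ref{thm:main}) with one scheduling construction and without using any \XNLP-hard problem from the literature. Two observations make this possible.

First, we provide exactly as many gaps for long jobs as there are long jobs. This fixes how many chains advance in each round of the schedule, so no chain can dodge a check and nothing has to be repeated. Second, a round consisting of one short gap and one long gap advances a single chain, and we control which chains are eligible. Reading the position of a chain modulo $n$ then gives a register that can be \emph{overwritten}, and such registers simulate a Turing machine directly. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{The earlier proof and the proof in this paper.}\label{tab:compare}
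\begin{tabular}{lll}
\toprule
 & Earlier proof & This paper\\
\midrule
Intermediate problems & cellular automata, chained problems, & guess-and-test programs\\
 & counter machines, shuffle product & \\
Memory & nondecreasing counters & overwritable registers\\
Unwanted drift & repetition and pigeonhole & cannot occur\\
\NP-hardness, ETH bound & two further reductions to shuffle product & one two-line program\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Guard jobs that cut time into gaps are taken from \citet{Dvorak26}, and they resemble the floor jobs of \citet{Bevern16}. Storing a value as an offset, writing a bit as one or two equal letters, and testing a disjunction with a block that is one letter too short all come from \citet{Bevern16}, who credit \citet{BF95} as their inspiration. \citet{BM26} use such blocks for a sequence of checks. Cutting a work tape into blocks of logarithmic size is standard; see \citet{Elberfeld15}.

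Section~\ref{sec:prelim} fixes the terminology, Section~\ref{sec:hardness} contains the proof and its extension to prec-consistent windows, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection*{General notation}
We write $[a]=\{1,\dots,a\}$, and $\Z_n$ denotes the residues modulo $n$.

\subsection*{Parameterized complexity}
Consider inputs of size $N$ with parameter $\kappa$, and let $f$ stand for a computable function. A problem is in \XNLP if a nondeterministic Turing machine with a read-only input tape and one work tape decides it simultaneously in time $f(\kappa)N^{O(1)}$ and work space $f(\kappa)\log N$. Hardness refers to \emph{pl-reductions}, which use space $O(f(\kappa)+\log N)$ and output a parameter of at most $f(\kappa)$. Such reductions compose. Hardness is \emph{strong} if it holds with all numbers in unary. A problem is \pNP-hard if it is \NP-hard with the parameter bounded by a constant.

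We use two classical facts. Deciding whether an $n$-vertex graph has a dominating set of size at most $\ell$ is \NP-hard \citep{GJ79}. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be done in time $f(\ell)n^{o(\ell)}$ for any computable $f$ \citep{Chen06}.

\subsection*{Scheduling}
Each job $j\in J$ has an integer processing time $p_j\geq1$ and a window $[r_j,d_j]$ with nonnegative integer endpoints. The precedence order $\prec$ is a disjoint union of $k$ chains. A schedule is \emph{feasible} if every job runs without interruption inside its window, no two jobs overlap, and $j$ runs before $j'$ whenever $j\prec j'$. We write $\#p_j$ and $\#(d_j-r_j)$ for the numbers of distinct processing times and window lengths, and $p_{\max}$ for the largest processing time. The windows are \emph{prec-consistent} if $j\prec j'$ implies $r_j+p_j\le r_{j'}$ and $d_j+p_{j'}\le d_{j'}$.

\section{Hardness results}\label{sec:hardness}

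We reduce from a simple kind of program. A \emph{program} has registers $x_1,\dots,x_\ell\in\Z_n$, all initially $0$, and executes $m\geq1$ instructions in order. There are two kinds of instruction:
\begin{itemize}
\item $\guess(i)$ nondeterministically assigns any value to $x_i$;
\item $\test(A)$, where $A\subseteq[\ell]\times\Z_n$, rejects unless $(i,x_i)\in A$ for at least one $i$.
\end{itemize}

\begin{center}
\begin{tabular}{|r|l|}
\hline
 & \textsc{Program Acceptance}\\\hline
Input: & A program, with $\ell\geq1$ and $n\geq1$ written in unary.\\\hline
Question: & Does some run of the program pass all tests?\\\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:program}
\textsc{Program Acceptance} is \XNLP-hard parameterized by $\ell$.
\end{lemma}

\begin{proof}
Fix a machine $M$ for a problem in \XNLP, and an input of size $N\geq2$ with parameter $\kappa$. For some $h=f(\kappa)$, the machine takes at most $T=hN^{O(1)}$ steps, and its work tape consists of $h$ blocks of $\lceil\log N\rceil$ squares. We let $M$ idle once it accepts.

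A configuration is a tuple $(z_0,z_1,\dots,z_h)$, where $z_0$ holds the state and both head positions, and $z_j$ is the content of block $j$. Encode each component in $\Z_n$, where $n=hN^{O(1)}$, so that the initial configuration is all zeros. Call a quadruple $(z_0,z_j,z'_0,z'_j)$ \emph{$j$-valid} if its entries are proper codes and
\begin{itemize}
\item the work head of $z_0$ is in block $j$ and a transition of $M$ turns $(z_0,z_j)$ into $(z_0',z_j')$, or
\item the work head of $z_0$ is outside block $j$ and $z'_j=z_j$.
\end{itemize}
Then $z'$ is a successor of $z$ if and only if $(z_0,z_j,z'_0,z'_j)$ is $j$-valid for every $j\in[h]$.

The program has two banks of $h+1$ registers. The first bank initially holds the current configuration $z$, and the program repeats the following $T$ times. It guesses $z'$ into the other bank. For each $j\in[h]$ and each quadruple in $\Z_n^4$ that is not $j$-valid, it tests that at least one of $z_0,z_j,z'_0,z'_j$ differs from the corresponding entry. Then the banks exchange roles. A last test requires the state in the current configuration to be accepting.

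Some run passes all tests exactly when $M$ accepts. We have $\ell=2h+2$. Once $h$ is computed, the program can be printed using a constant number of variables of $O(\log h+\log N)$ bits each, so this is a pl-reduction.
\end{proof}

We now turn a program into a scheduling instance. Fix positive integers $p<q$. We call a job or a gap \emph{short} if its length is $p$, and \emph{long} if its length is $q$.

\begin{construction}\label{con:main}
Number the instructions $0,\dots,m-1$ and put $W=mn$. Let $A_t=\{0,i\}\times\Z_n$ if instruction $t$ is $\guess(i)$, and $A_t=A$ if it is $\test(A)$. Let $A_m=\emptyset$.

\emph{Workers.} A \emph{light cell} is one short job followed by a long job. A \emph{heavy cell} is two short jobs followed by a long job. There are $\ell+1$ worker chains $Q_0,\dots,Q_\ell$, each a sequence of $(m+1)W$ cells numbered from $0$. For $0\le t\le m$ and $0\le y<W$,
\begin{equation}\label{eq:light}
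\text{cell $tW+y$ of $Q_i$ is light}\iff (i,\;y\bmod n)\in A_t .
\end{equation}

\emph{Gaps.} A \emph{round} $R(a,b)$ is a sequence of $a$ short gaps followed by $b$ long gaps. Put
\[
\Move=R(1,1),\qquad \Chk=R(2\ell+1,\ell+1),\qquad \Scroll=R(2\ell+2,\ell+1).
\]
The timeline consists of stages $0,\dots,m-1$ followed by a tail. With exponents denoting repetition, stage $t$ is
\[
\Move^{\,n}\;\Scroll^{\,W}\ \text{ if instruction $t$ is a guess},\qquad
\Chk\;\Scroll^{\,W-1}\ \text{ if it is a test}.
\]
The stages have at most $(\ell+1)mW+mn$ long gaps, which is less than the number $(\ell+1)(m+1)W$ of cells. The tail consists of as many rounds $R(2,1)$ as are needed to make these two numbers equal.

\emph{Guards.} Let $\gamma_1,\dots,\gamma_u$ be the lengths of all gaps, in order. One more chain consists of short \emph{guard} jobs $g_0\prec\dots\prec g_u$ with $r_{g_j}=jp+\gamma_1+\dots+\gamma_j$ and $d_{g_j}=r_{g_j}+p$. Every worker job has the window $[0,H]$, where $H=d_{g_u}$.
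\end{construction}

The guards cannot move, so the time available to the workers consists exactly of the listed gaps (see Figure~\ref{fig:round}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.85cm]
\foreach \a in {0,2,4,6,9,12}{\draw[fill=black!45] (\a,0) rectangle (\a+1,0.6);}
\foreach \a/\b in {1/2,3/4,7/9}{\draw[fill=blue!12] (\a,0) rectangle (\b,0.6);
  \node at ({(\a+\b)/2},0.3) {$Q_0$};}
\foreach \a/\b in {5/6,10/12}{\draw[fill=orange!20] (\a,0) rectangle (\b,0.6);
  \node at ({(\a+\b)/2},0.3) {$Q_1$};}
\draw[thick,->] (-0.3,0) -- (13.6,0) node[right] {time};
\end{tikzpicture}
\caption{A $\Chk$ round for $\ell=1$, $p=1$ and $q=2$, with the guards in gray. It holds a heavy cell of $Q_0$ and a light cell of $Q_1$. Two heavy cells would not fit.}
\label{fig:round}
\end{figure}

A \emph{play} goes through the rounds of all stages in order, omitting the tail. In each round $R(a,b)$ it picks $b$ distinct worker chains whose next cells contain at most $a$ short jobs in total, and it advances each picked chain by one cell. The stages have at most $m(W+n)=(m+1)W$ rounds, so a next cell always exists.

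\begin{lemma}\label{lem:play}
The instance of Construction~\ref{con:main} has a feasible schedule if and only if a play exists.
\end{lemma}

\begin{proof}
Given a play, schedule the cells picked in each round within that round, with short jobs in short gaps and long jobs in long gaps. The tail has one round $R(2,1)$ for each remaining cell, so we finish the chains there one after another.

Conversely, take a feasible schedule. A long job fits only in a long gap, and it fills that gap. There are equally many long jobs and long gaps, so \emph{every long gap holds a long job}. Short worker jobs therefore lie in short gaps, at most one in each.

Consider a round $R(a,b)$ of some stage, and assume inductively that no cell is partly processed when it begins. No short worker job runs in this round after its first long job. Since every cell starts with a short job, the $b$ long jobs of the round belong to $b$ distinct chains, and each of these chains processes exactly its next cell in the round. These cells thus contain at most $a$ short jobs. No other worker job runs in the round: in a $\Chk$ or $\Scroll$ round there is no other worker chain, and in a $\Move$ round both gaps are taken. So the round makes a legal pick and again leaves no cell partly processed. These picks form a play.
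\end{proof}

\begin{lemma}\label{lem:run}
A play exists if and only if some run of the program passes all tests.
\end{lemma}

\begin{proof}
At any point of a play, let $y_i$ be the number of $\Move$ rounds in which $Q_i$ has been picked so far. For $i\in[\ell]$, we regard $y_i\bmod n$ as the value of register $x_i$. Initially all these values are $0$. A $\Scroll$ round is always possible and changes no $y_i$.

Every stage has exactly $W$ rounds that advance all worker chains. Hence, just before a $\Move$ or $\Chk$ round of stage $t$, the next cell of $Q_i$ has number $tW+y_i$. Fewer than $mn=W$ $\Move$ rounds precede this round, so $y_i<W$. By~\eqref{eq:light}, this cell is light if and only if $(i,y_i\bmod n)\in A_t$.

Suppose that instruction $t$ is $\guess(i)$. A $\Move$ round can pick exactly the chains whose next cell is light, namely $Q_0$ and $Q_i$. The $n$ such rounds can therefore increase $y_i$ by any number from $0$ to $n$, with $Q_0$ taking the remaining rounds. So $x_i$ receives an arbitrary value, and the other registers keep theirs.

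Suppose that instruction $t$ is $\test(A)$. The $\Chk$ round must pick all $\ell+1$ chains, and it has $2\ell+1$ short gaps. It is thus possible exactly when some next cell is light, that is, when $(i,x_i)\in A$ for some $i\in[\ell]$. No register changes.

So each stage acts on the registers exactly as its instruction does.
\end{proof}

\begin{theorem}[\citealp{Dvorak26}]\label{thm:main}
Fix any two distinct positive integers $p,q$. Even on instances with $\#(d_j-r_j)\le2$, the problem $\prob$
\begin{enumerate}[label=\alph*)]
\item is strongly \XNLP-hard parameterized by $k$;
\item is strongly \NP-hard when $k$ is unbounded, and hence \pNP-hard parameterized by any combination of $\#p_j$, $p_{\max}$ and $\#(d_j-r_j)$;
\item has no algorithm with running time $f(k)|J|^{o(k)}$ for any computable $f$, unless ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $p<q$. By Lemmas~\ref{lem:play} and~\ref{lem:run}, Construction~\ref{con:main} is a correct reduction from \textsc{Program Acceptance}. It produces $k=\ell+2$ chains, processing times $p$ and $q$, and window lengths $p$ and $H$. Both $|J|$ and $H$ are $O(\ell m^2n)$. The instance can be printed in logarithmic space, even in unary, using a constant number of counters and lookups in the sets $A_t$. Together with Lemma~\ref{lem:program}, this gives~a).

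Next, let $G$ be a graph with vertex set $\Z_n$, let $1\le\ell\le n$, and let $N_G[v]$ be the closed neighborhood of $v$. The program
\begin{gather*}
\guess(1),\ \dots,\ \guess(\ell),\\
\test([\ell]\times N_G[0]),\ \dots,\ \test([\ell]\times N_G[n-1])
\end{gather*}
has an accepting run if and only if $G$ has a dominating set of size at most $\ell$. In polynomial time, Construction~\ref{con:main} turns it into an instance with $\ell+2$ chains and $O(n^4)$ jobs. Parts b) and c) now follow from the two facts about dominating sets in Section~\ref{sec:prelim}.
\end{proof}

\subsection{Hardness with prec-consistency}

\citet{Dvorak26} also obtain hardness for prec-consistent windows, with at most three processing times. Padding the timeline gives this with only $p$ and $q$.

\begin{corollary}\label{cor:preccon}
Theorem~\ref{thm:main} remains true if the time windows are also required to be prec-consistent.
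\end{corollary}

\begin{proof}
In Construction~\ref{con:main}, let $\nu$ be the number of worker jobs and put $D=pq\nu$. Delay all guards by $D$. Extend the guard chain at both ends by short guards, with windows of length $p$, that tile $[0,D]$ and $[D+H,2D+H]$. Give the $j$-th job of each worker chain the window $[jq,\,jq+D+H]$.

Since $jq\le D$, this window contains $[D,D+H]$ and is contained in $[0,2D+H]$. Every worker job therefore has access to exactly the old gaps, delayed by $D$, and feasibility is unchanged. From one job to the next, release times and deadlines grow by $q$ in a worker chain and by at least $p$ in the guard chain. So the windows are prec-consistent. Their lengths are $p$ and $D+H$. The number of chains is the same, and the size and space bounds change only by constant factors.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A single machine with fixed gaps and $\ell+1$ worker chains can run any guess-and-test program with $\ell$ registers. All parts of the hardness theorem of \citet{Dvorak26} follow from this one simulation.

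Every worker chain in the construction contains jobs of both lengths. The proof therefore leaves open a question raised by \citet{Dvorak26}: is the problem fixed-parameter tractable in $k$ when the processing time is constant along each chain?

\end{document}
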